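\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\def\bR{\mathbb{R}}
\def\bN{\mathbb{N}}
\def\DD{\mathbb{D}}
\def\cA{\mathcal{A}}
\def\cJ{\mathcal{J}}
\def\cN{\mathcal{N}}
\def\cP{\mathcal{P}}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{\bf Sharp Conditions for Uniform Convergence of Deep Neural Networks with Lipschitz Continuous Activation Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deep neural networks whose weight matrices converge to a matrix $W$, whose bias vectors converge, and whose activation function has Lipschitz constant $L$. Xu and Zhang proved that such networks converge uniformly, as the depth grows, if $L\|W\|<1$. The limit is then a constant. We give necessary and sufficient conditions on the closed range $L\|W\|_p\le1$, $1\le p\le\infty$, where non-constant limits first appear. The conditions involve only the unimodular eigenvalues of $LW$ after certain sign changes of its rows, and they are sufficient for unbounded widths as well. For bounded widths we also find, with no restriction on $\|W\|$, the exact condition for convergence with all $L$-Lipschitz activation functions. It is strictly weaker than $L\|W\|<1$, however the monotone norm is chosen. For the hard hyperbolic tangent alone, convergence is undecidable on $L\|W\|_p\le1+\epsilon$. Finally, we determine the exact threshold for convolutional neural networks.
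\end{abstract}

\section{Introduction}

A deep neural network represents a function by a long composition of simple maps, much as a Fourier series represents it by a long sum. For a series, one of the first tasks is to read convergence from the coefficients. The corresponding task for networks is to decide from the weight matrices $W_n$ and the bias vectors $b_n$ whether the network has a limit as its depth tends to infinity.

Xu and Zhang \cite{XZ1} proved pointwise convergence of ReLU networks when $\sum_n(\|W_n-I\|+\|b_n\|)<\infty$. Huang, Xu and Zhang \cite{HXZ} extended this to the leaky ReLU and treated contractive activation functions. Our starting point is the main theorem of \cite{XZ}, Theorem 3.4 there. It says that uniformly bounded networks converge uniformly on bounded sets if $W_n\to W$, $b_n\to b$ and
\begin{equation}\label{old}
LP\|W\|<1,
\end{equation}
where $L$ and $P$ are Lipschitz constants of the activation function and of the pooling operator. Under \eqref{old}, the Lipschitz constant of the $n$-layer network tends to zero, so the limit does not depend on the input. The condition also excludes the networks of \cite{XZ1}, and ReLU networks whose weight matrices are normalized to have norm one.

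Several results reach the critical value $LP\|W\|=1$. Combettes and Pesquet \cite{CP} prove weak convergence of asymptotically periodic networks in Hilbert spaces, when the activations are proximity operators and the limiting block is an averaged operator. Shu, Jia, Meng and Xu \cite{SJMX} stress the role of the critical case, and state criteria in terms of summable closeness of the nonlinear blocks to a generalized projection. In the theory of digital filters, Vaidyanathan and Liu \cite{VL} showed that limit cycles can be suppressed when the stable state matrix is merely nonexpansive in a weighted Euclidean norm. Their result is the closest precursor of part (i) of our Theorem \ref{main}. The reach of contraction arguments is described by Friedland's formula \cite{Fr} for the infimum of $\|W\|$ over monotone norms and, for Euclidean norms, by the matrix inequalities of \cite{GPKB}. Outside that range, stability of all linearizations does not imply stability of a nonlinear feedback system, since Kalman's conjecture is false \cite{HCS}, and the classical multiplier test is not exact \cite{Kh}.

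The difficulty at the critical value is that norm estimates cannot distinguish convergence from oscillation. We use the fact that the activation function acts on each coordinate separately. On a limit set no distance can shrink, and this confines the relevant neurons to intervals on which the activation function is affine with slope $L$ or $-L$. Let $\Sigma$ be the set of unimodular eigenvalues of the matrices $JW$, where $J$ is diagonal with such slopes as entries. Our main result, Theorem \ref{main}, gives three alternatives for networks without pooling when $L\|W\|_p\le1$.
\begin{itemize}
\item If $\Sigma=\emptyset$, the conclusion of \cite{XZ} remains true, with no rate assumed for $W_n$ and $b_n$.
\item If $\Sigma=\{1\}$, it remains true when $\sum_n(\|W_n-W\|+\|b_n-b\|)<\infty$. No non-summable rate suffices, and the limit may be non-constant.
\item Otherwise it fails, even with constant parameters.
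\end{itemize}
Neither monotonicity of the activation function nor an inner product is needed. For networks with an arbitrary Lipschitz pooling we prove the same alternatives, with a geometric criterion in place of $\Sigma$. We then drop the bound on $\|W\|$ and find the exact replacement for \eqref{old}, without pooling, when only the range of slopes of the activation function is known. We do this for bounded widths and, for the class of all $L$-Lipschitz activation functions, for convolutional networks.

The paper has six further sections. Section 2 fixes the setting. Section 3 builds a framework for nonexpansive layers with pooling, and section 4 proves the main theorem. Section 5 treats weight matrices of arbitrary norm. Section 6 shows that, for an individual activation function, no computable criterion is available in general beyond the critical value. Section 7 concerns convolutional neural networks.

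\section{Deep Neural Networks and Their Limit Layers}

This section sets up the notation and proves two lemmas that need no bound on the weights.

Let $X$ be either $\ell_p(\bN)$, $1\le p\le\infty$, or $\bR^l$ with a \emph{monotone} norm, meaning that $\|x\|\le\|y\|$ whenever $|x_i|\le|y_i|$ for all $i$. Correspondingly, let $Y$ be $\ell_p(\bN)$ or a normed space $\bR^{l+\mu}$. Matrices, finite or infinite, are assumed to act as bounded operators and carry the operator norm. The activation function $\sigma:\bR\to\bR$ acts coordinatewise and has a Lipschitz constant $L>0$. If $X=\ell_p(\bN)$ with $p<\infty$, we assume $\sigma(0)=0$. The pooling operator $\cP:Y\to X$ has a Lipschitz constant $P>0$. \emph{Without pooling} means that $Y=X$, $\cP=I$ and $P=1$.

Fix a matrix $W:X\to Y$ and $b\in X$. A \emph{network with limit $(W,b)$} consists of a nonempty bounded set $\DD\subset\bR^s$ for some $s$, matrices $W_1:\bR^s\to Y$ and $W_n:X\to Y$ for $n\ge2$, and vectors $b_n\in X$, such that
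$$
\delta_n:=\|W_n-W\|+\|b_n-b\|,\qquad n\ge2,
$$
tends to zero. We put
$$
T_nx:=\sigma(\cP(W_nx)+b_n),\qquad \cN_n:=T_n\circ\cdots\circ T_1,\qquad Tx:=\sigma(\cP(Wx)+b),
$$
and call $T$ the \emph{limit layer}. The network \emph{converges uniformly} if $\cN_n$ does so on $\DD$. It is \emph{bounded} if $\sup_n\sup_{x\in\DD}\|\cN_n(x)\|<\infty$. Boundedness is a hypothesis of \cite[Theorem 3.4]{XZ}, and it is necessary for uniform convergence.

As in \cite{XZ}, variable widths are handled by padding with zeros, into $\bR^l$ if they are bounded and into $\ell_p(\bN)$ if they are not. Define
$$
\|W\|_e:=\inf\{\|W-F\|: F\text{ has finitely many nonzero entries}\}.
$$
Then $\|W\|_e\le\|W\|$, and $\|W\|_e=0$ for every zero-padded network, whatever its widths.

We have
\begin{equation}\label{one}
\|T_nx-Tx\|\le L(1+P\|x\|)\delta_n.
\end{equation}
The map $T$ is Lipschitz, and $\|T_nx\|\le C(1+\|x\|)$ uniformly in $n$. Replacing one layer at a time therefore gives, for each fixed $k$,
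\begin{equation}\label{kstep}
\|\cN_{n+k}(x)-T^k\cN_n(x)\|\le C_k(1+\|\cN_n(x)\|)(\delta_{n+1}+\dots+\delta_{n+k}).
\end{equation}

Let $S(\sigma)$ be the set of $\theta\in\{-L,L\}$ such that $\sigma$ is affine with slope $\theta$ on some nondegenerate interval. Applying the Lipschitz bound on both sides of an intermediate point shows that
\begin{equation}\label{rigid}
t<t',\ \ |\sigma(t')-\sigma(t)|=L(t'-t)\quad\Longrightarrow\quad\sigma\text{ is affine on $[t,t']$ with slope in }S(\sigma).
\end{equation}
With the least constant $L$, we have $S(\sigma)=\{L\}$ for ReLU, for PReLU with a positive parameter, and for ELU with parameter in $(0,1]$. For the absolute value, $S(\sigma)=\{-1,1\}$. For the sigmoid, $\tanh$, softplus, GELU, SiLU and SELU, $S(\sigma)=\emptyset$.

The first lemma produces divergent networks.

\begin{lemma}\label{drift}
If there is a continuous path $\gamma:[0,1]\to\Fix T$ with $\gamma(0)\ne\gamma(1)$, then some bounded network with limit $(W,b)$ diverges at every input. If $\gamma$ is Lipschitz and $\epsilon_n\ge0$ satisfy $\epsilon_n\to0$ and $\sum_n\epsilon_n=\infty$, the network can be chosen with $\delta_n\le\epsilon_n$.
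\end{lemma}
\begin{proof}
Choose $t_n\in[0,1]$ that take each of the values $0$ and $1$ infinitely often, with $t_n-t_{n-1}\to0$. In the Lipschitz case we may also require $|t_n-t_{n-1}|\le\epsilon_n/M$, where $M>0$ is a Lipschitz constant of $t\mapsto\cP(W\gamma(t))$. Let $y_0:=0$ and $y_n:=\gamma(t_n)$. Take $W_1:=0$, $W_n:=W$ for $n\ge2$, and $b_n:=b+\cP(Wy_n)-\cP(Wy_{n-1})$. Then $\delta_n$ is as required, and by induction $\cN_n(x)=Ty_n=y_n$.
\end{proof}

The second lemma produces convergent ones.

\begin{lemma}\label{rate}
Suppose that $c\in X$ and $k\in\bN$ satisfy $\|T^kx-c\|\le\frac12\|x-c\|$ for all $x\in X$, and let $r:=(3/4)^{1/k}$. Then for every network with limit $(W,b)$ there is a constant $C$ such that
\begin{equation}\label{est}
\sup_{x\in\DD}\|\cN_n(x)-c\|\le C\Big(r^n+\sum_{j=2}^nr^{n-j}\delta_j\Big),\qquad n\in\bN.
\end{equation}
Thus the network converges uniformly, and it does so exponentially if $\delta_n\to0$ exponentially.
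\end{lemma}
\begin{proof}
Denote the left side by $a_n$, and let $\eta_n:=\delta_{n+1}+\dots+\delta_{n+k}$. By \eqref{kstep}, $a_{n+k}\le\frac12a_n+C_k(1+\|c\|+a_n)\eta_n$. For large $n$ this is at most $r^ka_n+C_k(1+\|c\|)\eta_n$. Iterating gives \eqref{est}.
\end{proof}

\section{A Convergence Framework for Nonexpansive Limit Layers}

In this section we allow an arbitrary Lipschitz pooling and weaken \eqref{old} to
\begin{equation}\label{H}
LP\|W\|\le1,\qquad LP\|W\|_e<1.
\end{equation}
The second inequality holds automatically in $\bR^l$ and for zero-padded networks. The tools of this section are classical. Isometric action on limit sets is a standard theme for nonexpansive maps \cite{DS,LG}, and limit sets were applied to networks with time-dependent parameters in \cite{WZ}.

For a bounded set $B$, let $\chi(B)$ be the infimum of the $r>0$ such that finitely many balls of radius $r$ cover $B$. We use three known facts.
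\begin{itemize}
\item[(F1)] If nonempty bounded sets $B_n\subset X$ decrease and $\chi(B_n)\to0$, then $\bigcap_n\overline{B_n}$ is nonempty and compact. Moreover, every sequence $z_n\in B_n$ is relatively compact, with all its cluster points in that intersection \cite{BG}.
\item[(F2)] A continuous map $T$ of a nonempty closed bounded convex set into itself has a fixed point if, for some $\kappa<1$, $\chi(TB)\le\kappa\chi(B)$ for all subsets $B$ (Darbo's theorem; see \cite{BG}).
\item[(F3)] A nonexpansive map of a compact metric space onto itself is an isometry \cite{FH}.
\end{itemize}

Call a map $T:X\to X$ \emph{admissible} if it is nonexpansive and there is $\kappa<1$ with $\chi(TB)\le\kappa\chi(B)$ for all bounded $B$. The inclusion $WB\subset(W-F)B+FB$ gives $\chi(WB)\le\|W\|_e\chi(B)$. Hence the limit layer is admissible under \eqref{H}.

A set $\Omega$ is \emph{invariant} if it is nonempty and compact and $T\Omega=\Omega$. The \emph{core} $K$ of $T$ is the union of all invariant sets. It contains $\Fix T$. Since the union of two invariant sets is invariant, any two points of $K$ lie in a common invariant set.

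\begin{lemma}\label{core}
Let $T$ be admissible and $K\ne\emptyset$. Then
\begin{itemize}
\item[\rm(a)] $T$ maps $K$ isometrically onto $K$;
\item[\rm(b)] $T$ has a fixed point, and $\dist(T^nx,K)\to0$ for every $x\in X$;
\item[\rm(c)] any two points of $K$ are joined by a Lipschitz path in $K$.
\end{itemize}
\end{lemma}
\begin{proof}
Part (a) follows from (F3).

For (b), let $\Omega$ be invariant. The set $\{y:\|y-z\|\le\diam\Omega\text{ for all }z\in\Omega\}$ is nonempty, closed, bounded and convex. Since $T\Omega=\Omega$, it is mapped into itself, so (F2) gives a fixed point $c$. Let $B$ be a closed ball centered at $c$. The sets $T^nB$ decrease and $\chi(T^nB)\to0$, so (F1) applies to $K_B:=\bigcap_n\overline{T^nB}$. By continuity, $TK_B\subset K_B$. Each $y\in K_B$ is a limit of points $T^nx_n$ with $x_n\in B$, and a cluster point of $T^{n-1}x_n$ is a preimage of $y$ in $K_B$. Thus $K_B$ is invariant. By (F1), $\dist(T^nx,K_B)\to0$ for $x\in B$.

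For (c), let $x,y\in K$ and choose $B$ to contain them. By (a), there are $x_n,y_n\in K$ with $T^nx_n=x$ and $T^ny_n=y$. They lie in $B$ because $c\in K$, and $\|x_n-y_n\|=\|x-y\|$. The paths $\gamma_n(t):=T^n((1-t)x_n+ty_n)$ join $x$ to $y$ in $T^nB$ and have Lipschitz constant $\|x-y\|$. By (F1) and the Arzel\`a--Ascoli theorem, a subsequence converges to a Lipschitz path in $K_B$.
\end{proof}

\begin{lemma}\label{attract}
Suppose that \eqref{H} holds. If a network with limit $(W,b)$ is bounded, then $K\ne\emptyset$ and $\sup_{x\in\DD}\dist(\cN_n(x),K)\to0$.
\end{lemma}
\begin{proof}
Let $B_m:=\bigcup_{n\ge m}\cN_n(\DD)$. Each $\cN_n(\DD)$ is relatively compact, so $\chi(B_m)$ does not depend on $m$. By \eqref{one}, $\cN_{n+1}-T\cN_n\to0$ uniformly on $\DD$. Hence $\chi(B_{m+1})\le\kappa\chi(B_m)+o(1)$, and so $\chi(B_m)=0$. By (F1), $\Omega:=\bigcap_m\overline{B_m}$ is nonempty and compact, and $\sup_{x\in\DD}\dist(\cN_n(x),\Omega)\to0$.

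Every $y\in\Omega$ has the form $\lim_k\cN_{n_k}(x_k)$ with $n_k\to\infty$. Then $Ty=\lim_k\cN_{n_k+1}(x_k)\in\Omega$, and a cluster point of $\cN_{n_k-1}(x_k)$ is a preimage of $y$ in $\Omega$. Thus $\Omega$ is invariant.
\end{proof}

With these lemmas, convergence is decided by the core.

\begin{theorem}\label{frame}
Suppose that \eqref{H} holds, and consider networks with limit $(W,b)$.
\begin{itemize}
\item[\rm(i)] If $K$ has at most one point, every bounded network converges uniformly to the unique fixed point of $T$.
\item[\rm(ii)] If $K=\Fix T$, then for a network with $\sum_n\delta_n<\infty$ the following are equivalent: it converges uniformly; it is bounded; $T$ has a fixed point.
\item[\rm(iii)] If $K=\Fix T$ has more than one point, some network with $\delta_n\equiv0$ has a non-constant limit. For every nonnegative null sequence $\epsilon_n$ with $\sum_n\epsilon_n=\infty$, some bounded network with $\delta_n\le\epsilon_n$ diverges at every input.
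\item[\rm(iv)] If $K\ne\Fix T$, some bounded network with $\delta_n\equiv0$ diverges at every input.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Lemma \ref{attract}.

In (ii), boundedness gives a fixed point by Lemma \ref{attract}. Conversely, let $c$ be a fixed point. By \eqref{one}, the numbers $a_n:=1+\sup_{x\in\DD}\|\cN_n(x)-c\|$ satisfy $a_n\le(1+C\delta_n)a_{n-1}$, so the network is bounded. Using \eqref{one} again, we get for all $c'\in\Fix T$ and $m>n$ that
$$
\|\cN_m(x)-c'\|\le\|\cN_n(x)-c'\|+C'\sum_{j>n}\delta_j,
$$
with $C'$ independent of $x\in\DD$ and of $c'$. Therefore
\begin{equation}\label{cauchy}
\|\cN_m(x)-\cN_n(x)\|\le2\dist(\cN_n(x),\Fix T)+C'\sum_{j>n}\delta_j.
\end{equation}
By Lemma \ref{attract}, the right side tends to zero uniformly on $\DD$.

For (iii), take distinct fixed points $c_1,c_2$. Let $\DD:=[0,1]^2$, let $W_1$ have the columns $Wc_1$ and $Wc_2$, and let all other parameters equal $W$ and $b$. The network converges by (ii), and $\cN_n(e_i)=c_i$ for $i=1,2$. The second assertion follows from Lemmas \ref{core}(c) and \ref{drift}.

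For (iv), take $y\in K$ with $Ty\ne y$. Let $W_1:=0$ and $b_1:=b+\cP(Wy)-\cP(0)$, and let all other parameters equal $W$ and $b$. Then $\cN_n(x)=T^ny$ stays in an invariant set, and consecutive terms are at the fixed distance $\|Ty-y\|>0$.
\end{proof}

The next corollary contains \cite[Theorem 3.4]{XZ}. It extends that theorem to the critical value for the sigmoid, $\tanh$, softplus, GELU, SiLU and SELU, with any pooling.

\begin{corollary}\label{smooth}
Suppose that \eqref{H} holds. If $LP\|W\|<1$ or $S(\sigma)=\emptyset$, every bounded network with limit $(W,b)$ converges uniformly to a constant.
\end{corollary}
\begin{proof}
By Lemma \ref{core}(a) and Theorem \ref{frame}(i), it is enough that $\|Tx-Ty\|<\|x-y\|$ for $x\ne y$. This is clear if $LP\|W\|<1$. If $S(\sigma)=\emptyset$, it follows from the inequality $\|\sigma(u)-\sigma(v)\|<L\|u-v\|$ for $u\ne v$. In $\bR^l$ and for $p<\infty$, that inequality is immediate from \eqref{rigid}. For $p=\infty$, note that the continuous function $|\sigma(t)-\sigma(t')|$ is less than $L\|u-v\|$ on the compact set where $|t|\le\|u\|$ and $|t-t'|\le\|u-v\|$.
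\end{proof}

\section{Uniform Convergence of Deep Neural Networks with Critical Weights}

In this section we determine the core from eigenvalues. From now on there is no pooling. The convergence statements cover the average pooling too, since it is linear and can be absorbed into the weight matrices.

For $S\subset\{-L,L\}$, let $\cJ(S)$ be the set of diagonal matrices with diagonal entries in $S$, with the convention $\cJ(\emptyset):=\{0\}$. Define
$$
\Sigma(S,W):=\{\lambda\in\mathbb C:\ |\lambda|=1,\ \lambda\text{ is an eigenvalue of $JW$ for some }J\in\cJ(S)\}.
$$
For ReLU, $\Sigma(S(\sigma),W)$ is simply the set of unimodular eigenvalues of $W$.

We recall the theorem of Yosida and Kakutani \cite{YK}. If a power-bounded operator $A$ on a complex Banach space is at distance less than one from a compact operator, then it has finitely many unimodular eigenvalues $\lambda_j$, and $\|A^n-\sum_j\lambda_j^n\Pi_j\|\to0$ for certain projections $\Pi_j$. Under \eqref{H}, this applies to the complexification of $JW$ for each $J\in\cJ(S)$. Hence
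\begin{equation}\label{powers}
(JW)^n\text{ converges in norm if }\Sigma(S,W)\subset\{1\},\quad\text{and its limit is $0$ if }\Sigma(S,W)=\emptyset.
\end{equation}

We begin with affine maps.

\begin{lemma}\label{affine}
Suppose that $Gx:=Ax+a$ maps a nonempty bounded set $\Omega$ onto itself and that $A^n\to\Pi$ in norm. Then $G$ is the identity on $\Omega$. If $\Pi=0$, then $\Omega$ is a single point.
\end{lemma}
\begin{proof}
For $y\in\Omega$ we have
$$
\Pi(Gy-y)=\lim_{m\to\infty}\frac1m\sum_{k=0}^{m-1}A^k(Gy-y)=\lim_{m\to\infty}\frac{G^my-y}m=0.
$$
Given $x\in\Omega$ and $n$, write $x=G^ny$ with $y\in\Omega$. Then $\|Gx-x\|=\|A^n(Gy-y)\|\le\|A^n-\Pi\|\diam\Omega$, which tends to zero. The last assertion follows from $\diam\Omega\le\|A^n\|\diam\Omega$.
\end{proof}

The next proposition is the key step. For later use, it allows each neuron its own activation function. We need the following condition on the norm:
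\begin{equation}\label{A}
\text{the norm of $X$ is an $\ell_p$ norm, $1\le p\le\infty$, or $S$ has at most one element.}
\end{equation}

\begin{proposition}\label{key}
Suppose that \eqref{H} and \eqref{A} hold. Let $T:X\to X$ have the form $(Tx)_i=\phi_i((Wx)_i)$, where each $\phi_i$ is $L$-Lipschitz and $S(\phi_i)\subset S$. If $\Sigma(S,W)\subset\{1\}$, then $K=\Fix T$. If $\Sigma(S,W)=\emptyset$, then $K$ has at most one point.
\end{proposition}
\begin{proof}
The map $T$ is admissible, and we may assume $K\ne\emptyset$. Write $\Sigma:=\Sigma(S,W)$. By Lemma \ref{core}(a), $T^{-1}$ is defined on $K$ and preserves each invariant set.

\emph{Case 1: an $\ell_p$ norm with $p<\infty$.} For $x,y\in K$,
$$
\|x-y\|=\|Tx-Ty\|\le L\|W(x-y)\|\le\|x-y\|.
$$
Since $p<\infty$, equality forces $|(Tx-Ty)_i|=L|(W(x-y))_i|$ for every $i$. By Lemma \ref{core}(c), the set $I_i:=\{(Wx)_i:x\in K\}$ is an interval. If it is nondegenerate, \eqref{rigid} shows that $\phi_i$ is affine on $I_i$ with slope in $S$. If it is a point, the $i$th coordinates of $Tx-Ty$ and $W(x-y)$ both vanish. So there is a single $J\in\cJ(S)$ such that
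$$
Tx-Ty=JW(x-y)\qquad\text{for all }x,y\in K.
$$
Both assertions follow from \eqref{powers} and Lemma \ref{affine}, applied to each invariant set.

\emph{Case 2: the $\ell_\infty$ norm.} Here $T$ need not be affine on $K$, and we isolate the neurons of largest oscillation. Let $\Omega$ be invariant with $d:=\diam\Omega>0$. Let $d_i$ and $d_i'$ be the oscillations on $\Omega$ of $x\mapsto x_i$ and $x\mapsto(Wx)_i$. Then $d=\sup_id_i$, and $T\Omega=\Omega$ gives
\begin{equation}\label{osc}
d_i\le Ld_i'\le L\sum_j|W_{ij}|d_j\le Ld\sum_j|W_{ij}|\le d.
\end{equation}
Since $L\|W\|_e<1$, there is $\kappa<1$ with $L\sum_j|W_{ij}|\le\kappa$ for all but finitely many $i$. Therefore $E:=\{i:d_i=d\}$ is finite and nonempty.

Let $i\in E$. Equality holds throughout \eqref{osc}, so $W_{ij}=0$ for $j\notin E$. By compactness, there are $x,y\in\Omega$ with $|\phi_i((Wx)_i)-\phi_i((Wy)_i)|=d=Ld_i'$. Hence $(Wx)_i$ and $(Wy)_i$ are the two extreme values of that coordinate on $\Omega$. By \eqref{rigid}, $\phi_i$ is affine between them with a slope $J_{ii}\in S$.

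Complete these slopes arbitrarily to a matrix $J\in\cJ(S)$. Let $\pi:X\to\bR^E$ be the restriction map and $A:=(J_{ii}W_{ij})_{i,j\in E}$. We have shown that
$$
\pi JW=A\pi,\qquad\text{and}\qquad\pi T=G\pi\ \text{ on }\Omega,
$$
for an affine map $G$ with linear part $A$. The map $G$ sends $\pi\Omega$ onto itself, and $\diam\pi\Omega=d$.

If $\Sigma=\emptyset$, then $A^n\to0$ by \eqref{powers}, and Lemma \ref{affine} contradicts $d>0$. So $K$ has at most one point. Now suppose that $\Sigma\subset\{1\}$ and that $Tx\ne x$ for some $x\in K$. Apply the construction to the closure $\Omega$ of $\{T^nx:n\in\mathbb Z\}$, which is invariant and has positive diameter. The powers $A^n$ converge, so $G$ is the identity on $\pi\Omega$. Then $\pi$ is constant along the orbit of $x$, and hence on $\Omega$. This again contradicts $d>0$.

\emph{Case 3: $X=\bR^l$ and $S$ has at most one element.} Now $\cJ(S)=\{\theta I\}$ for a number $\theta$. Let $x\ne y$ be points of $K$. Put $z_k:=T^{-k}x-T^{-k}y$, so that $\|z_k\|=d>0$ for all $k\ge0$. Choose $f_0$ of dual norm one with $\langle f_0,z_0\rangle=d$. The vectors $f_k:=(\theta W^\top)^kf_0$ have dual norm at most one. We claim that
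\begin{equation}\label{dual}
\langle f_k,z_k\rangle=d,\qquad k\ge0.
\end{equation}
If this holds for $k$, monotonicity of the norm gives
$$
d\le\sum_i|f_{k,i}|\,|z_{k,i}|\le L\sum_i|f_{k,i}|\,|(Wz_{k+1})_i|\le L\|Wz_{k+1}\|\le d.
$$
So $|z_{k,i}|=L|(Wz_{k+1})_i|$ whenever $f_{k,i}\ne0$. For such $i$, either both sides vanish or \eqref{rigid} applies, and in both cases $z_{k,i}=\theta(Wz_{k+1})_i$. This proves \eqref{dual} for $k+1$.

If $\Sigma=\emptyset$, then $f_k\to0$ by \eqref{powers}, contrary to \eqref{dual}. If $\Sigma\subset\{1\}$ and $x\in K$ is not fixed, take $y:=T^{-1}x$. Then $f_k$ converges to some $f$, and $\langle f,T^{-k}x-T^{-k-1}x\rangle\to d$. Summing over $k$ shows that $T^{-k}x$ is unbounded, which is impossible in an invariant set.
\end{proof}

For the converse we need a mild condition, which holds for every activation function listed in section 2:
\begin{equation}\label{C}
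\begin{gathered}
\text{if $X=\ell_p(\bN)$ with $p<\infty$, each slope in $S(\sigma)$ is attained}\\
\text{on a nondegenerate closed interval that contains $0$.}
\end{gathered}
\end{equation}

\begin{lemma}\label{realize}
Suppose that \eqref{C} holds and $\lambda\in\Sigma(S(\sigma),W)$. Then there is $b\in X$ for which $K$ has more than one point and, if $\lambda\ne1$, $K\ne\Fix T$.
\end{lemma}
\begin{proof}
For each $\theta\in S(\sigma)$, fix a nondegenerate compact interval $I_\theta$ on which $\sigma$ has slope $\theta$, containing $0$ if possible. Let $JWv=\lambda v$ with $J\in\cJ(S(\sigma))$ and a complex vector $v\ne0$, and put $h:=Wv$. After scaling $v$, each $I_\theta$ has length at least $2\sup_i|h_i|$. Let $u_i$ be the number nearest to $0$ such that $[u_i-|h_i|,u_i+|h_i|]\subset I_{J_{ii}}$. The $u_i$ are bounded, and $|u_i|\le|h_i|$ when $0\in I_{J_{ii}}$. Thus $u\in X$.

Set $c:=\sigma(u)$ and $b:=u-Wc$. For complex $z$ with $|z|\le1$,
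$$
T(c+\re(zv))=\sigma(u+\re(zh))=c+J\re(zh)=c+\re(\lambda zv).
$$
So $\{c+\re(zv):|z|\le1\}$ is an invariant set with more than one point, and $T$ fixes it pointwise only if $\lambda=1$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{main}
Let $\sigma$ be Lipschitz continuous with constant $L$. Suppose that $L\|W\|\le1$, that $L\|W\|_e<1$, and that \eqref{A} holds with $S=S(\sigma)$. Put $\Sigma:=\Sigma(S(\sigma),W)$. The following hold for every $b\in X$.
\begin{itemize}
\item[\rm(i)] If $\Sigma=\emptyset$, every bounded network with limit $(W,b)$ converges uniformly to a constant.
\item[\rm(ii)] If $\Sigma\subset\{1\}$, every bounded network with limit $(W,b)$ and $\sum_n\delta_n<\infty$ converges uniformly. A network with $\sum_n\delta_n<\infty$ is bounded if and only if the equation $x=\sigma(Wx+b)$ has a solution.
\end{itemize}
If \eqref{C} holds, in particular if $X=\bR^l$, these conditions are also necessary, in the following sense.
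\begin{itemize}
\item[\rm(iii)] If $\Sigma=\{1\}$, there is $b$ with two properties. Some network with $\delta_n\equiv0$ has a non-constant limit. For every nonnegative null sequence $\epsilon_n$ with $\sum_n\epsilon_n=\infty$, some bounded network with $\delta_n\le\epsilon_n$ diverges at every input.
\item[\rm(iv)] If $\Sigma\not\subset\{1\}$, there is $b$ for which some bounded network with $\delta_n\equiv0$ diverges at every input.
\end{itemize}
\end{theorem}
\begin{proof}
Apply Proposition \ref{key} with $\phi_i(t):=\sigma(t+b_i)$. For (iii) and (iv), take $b$ from Lemma \ref{realize}. Each part then follows from the corresponding part of Theorem \ref{frame}.
\end{proof}

The fixed-width results of \cite{XZ1,HXZ} on ReLU and the leaky ReLU are the case $W=I$, $b=0$ of part (ii). Part (ii) is not confined to averaged layers even for $p=2$. For example, take ReLU, $b=0$ and $W(x_1,x_2,x_3):=(x_1,x_3,0)$. Then $\Sigma=\{1\}$, while $T$ fixes $0$ and moves $e_3$ without shortening it, which an averaged map cannot do.

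Condition \eqref{A} cannot be dropped.

\begin{example}
Let $\sigma(t):=|t|$. Write points of $\bR^9$ as $(y,g,h)$ with $y,g,h\in\bR^3$, and read indices modulo $3$. Use the monotone norm $\frac9{10}\|y\|_1+\frac1{20}\sum_i\max(|g_i|,|h_i|)$. For $x\in\bR^3$ let $(\Delta x)_i:=x_i-x_{i+1}$, and define
$$
Ux:=(x,\Delta x,\Delta x),\qquad V(y,g,h)_{i+1}:=\tfrac9{10}y_i+\tfrac1{40}(h_i+g_i)+\tfrac1{40}(h_{i-1}-g_{i-1}).
$$
With the $\ell_1$ norm on $\bR^3$, both maps have norm at most one. Hence so does $W:=UV$. For $b:=(0,\mathbf1,0)$, where $\mathbf1:=(1,1,1)$, substitution gives $V\sigma(Ue_i+b)=e_{i+1}$. So $T$ has an orbit of period three.

Nevertheless, $\Sigma=\emptyset$. Otherwise $VJUx=\lambda x$ for some diagonal sign matrix $J$, some $|\lambda|=1$, and some $x\in\mathbb C^3$ with $\|x\|_1=1$. Since the entries $g_i,h_i$ of $JUx$ equal $\pm(\Delta x)_i$, we get $1\le\frac9{10}+\frac1{20}\|\Delta x\|_1$. This forces $|x_i-x_j|=|x_i|+|x_j|$ for all $i\ne j$. So one coordinate of $x$ vanishes, and another has modulus at least $\frac12$. But $|x_{i+1}|\ge\frac9{10}|x_i|-\frac1{10}$ for all $i$, and applying this twice from the largest coordinate shows that none vanishes.
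\end{example}

We end the section with a rate, which holds even when the limit is not constant.

\begin{theorem}\label{PL}
In Theorem \ref{main}(ii), suppose that $X=\bR^l$ and that $\sigma$ is piecewise affine with finitely many pieces. If the network is bounded and $\delta_n\to0$ exponentially, then its uniform convergence is exponential.
\end{theorem}
\begin{proof}
Let $F:=\Fix T$, and let $B$ be a closed ball, centered in $F$, that contains all the sets $\cN_n(\DD)$. There is $M>0$ with
\begin{equation}\label{hoff}
\dist(x,F)\le M\|Tx-x\|,\qquad x\in B.
\end{equation}
To see this, cover $B$ by finitely many compact polyhedra on which $T$ is affine. On those that miss $F$, $\|Tx-x\|$ has a positive minimum. On the others, use Hoffman's theorem \cite{Ho}: the distance to the solution set of a consistent finite system of linear inequalities is at most a constant times the largest violation.

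Let $\Psi$ consist of the tuples $\phi=(\phi_1,\dots,\phi_l)$ of continuous piecewise affine functions that vanish at $0$, have no more pieces than $\sigma$, and use only slopes of $\sigma$. It is compact under locally uniform convergence, because along a subsequence the lists of slopes are constant and the breakpoints converge in $[-\infty,\infty]$. It is also invariant under $\phi\mapsto\phi(t\,\cdot)/t$ for $t>0$.

Put $T_\phi x:=(\phi_i((Wx)_i))_i$. By Proposition \ref{key} and Lemma \ref{core}(b), the nonincreasing sequence $\|T_\phi^{n+1}x-T_\phi^nx\|$ tends to zero for each $\phi\in\Psi$ and each $x$. By Dini's theorem, it does so uniformly for $\phi\in\Psi$ and $\|x\|=1$. After scaling, we obtain $k$ such that
$$
\|T_\phi^{k+1}x-T_\phi^kx\|\le\frac{\|x\|}{2M},\qquad\phi\in\Psi,\ x\in\bR^l.
$$
For each $c\in F$, the map $x\mapsto T(c+x)-c$ is one of the $T_\phi$. Since $TB\subset B$, \eqref{hoff} now gives $\dist(T^kx,F)\le\frac12\dist(x,F)$ on $B$. By \eqref{kstep}, the numbers $a_n:=\sup_{x\in\DD}\dist(\cN_n(x),F)$ satisfy $a_{n+k}\le\frac12a_n+C(\delta_{n+1}+\dots+\delta_{n+k})$. They therefore decay exponentially, and \eqref{cauchy} completes the proof.
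\end{proof}

\section{Uniform Convergence of Deep Neural Networks with Weights of Arbitrary Norm}

In this section $X=\bR^l$, and no bound is placed on $W$. We find the weakest condition on $W$ that ensures convergence for all activation functions with a given range of slopes. Boundedness of the networks is no longer assumed.

For $\alpha\le\beta$, let $\cA[\alpha,\beta]$ be the class of functions on $\bR$ whose difference quotients lie in $[\alpha,\beta]$. The class considered in \cite{XZ} is $\cA[-L,L]$. Let $\Phi$ be the set of tuples $\phi=(\phi_1,\dots,\phi_l)$ with $\phi_i\in\cA[\alpha,\beta]$ and $\phi_i(0)=0$. It is compact under locally uniform convergence and invariant under $\phi\mapsto\phi(t\,\cdot)/t$ for $t>0$. With $T_\phi x:=(\phi_i((Wx)_i))_i$, define
$$
g_k(W):=\max\{\|T_\phi^kx\|:\phi\in\Phi,\ \|x\|=1\}.
$$
Scaling gives $\|T_\phi^kx\|\le g_k(W)\|x\|$ for all $x$, so the sequence $g_k(W)$ is submultiplicative. Hence
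$$
\varrho(W):=\lim_{k\to\infty}g_k(W)^{1/k}=\inf_kg_k(W)^{1/k}
$$
exists, and it does not depend on the norm. Each $g_k$ is continuous, so the set $\{W:\varrho(W)<1\}$ is open. If $[\alpha,\beta]\subset[-L,L]$ and $\rho$ denotes the spectral radius, then
\begin{equation}\label{between}
\rho(DW)\le\varrho(W)\le L\|W\|
\end{equation}
for every diagonal matrix $D$ with diagonal entries in $[\alpha,\beta]$ and every monotone norm.

Unlike the joint spectral radius in \cite{Fr}, $\varrho$ uses the same nonlinearity at every step. Each $g_k(W)$ is the value of a finite-dimensional problem, of the kind used in performance estimation \cite{THG}. By piecewise linear interpolation, it is the maximum of $\|x_k\|$ over $x_0,\dots,x_k$ with $\|x_0\|=1$, subject to the following constraints. For each $i$, the difference $(\xi,\eta)$ of any two of the points $(0,0)$ and $((Wx_j)_i,x_{j+1,i})$, $0\le j<k$, satisfies $(\eta-\alpha\xi)(\beta\xi-\eta)\ge0$.

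Two lemmas prepare the proof that $\varrho(W)<1$ is necessary. The second is a compactness argument in the spirit of Fenichel's uniformity lemma \cite{Fe}.

\begin{lemma}\label{const}
Fix $\sigma$, $W$ and $b$. If every network with limit $(W,b)$ converges uniformly, then $T^n$ converges to a constant, uniformly on bounded sets.
\end{lemma}
\begin{proof}
Taking all parameters equal to $W$ and $b$, we see that $T^n$ converges uniformly on bounded sets to a continuous map $R$. Its range is $\Fix T$, which is therefore path connected. By Lemma \ref{drift}, it is a single point.
\end{proof}

\begin{lemma}\label{back}
If $\varrho(W)\ge1$, there are $\psi\in\Phi$ and a bounded sequence $z_0,z_1,\dots$ with $z_0\ne0$ and $T_\psi z_{m+1}=z_m$ for all $m$.
\end{lemma}
\begin{proof}
For each $k$ we have $g_k(W)\ge1$. So there are $\phi^k\in\Phi$ and an orbit $x_0^k,\dots,x_k^k$ of $T_{\phi^k}$ with $\|x_0^k\|=1\le\|x_k^k\|$. Let $M_k:=\max_j\|x_j^k\|$. If the $M_k$ are bounded, put $j_k:=k$. Otherwise, pass to a subsequence with $M_k\to\infty$ and let $j_k$ be an index attaining the maximum. Then $j_k\to\infty$, because $\|x_j^k\|\le g_1(W)^j$.

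In both cases the vectors $z_m^k:=x_{j_k-m}^k/M_k$, $0\le m\le j_k$, lie in the unit ball, and $\inf_k\|z_0^k\|>0$. They satisfy $T_{\psi^k}z_{m+1}^k=z_m^k$, where $\psi^k:=\phi^k(M_k\,\cdot)/M_k\in\Phi$. Along a diagonal subsequence, $\psi^k$ and each $z_m^k$ converge, and the limits have the required properties.
\end{proof}

\begin{theorem}\label{exact}
For $W\in\bR^{l\times l}$, the following are equivalent.
\begin{itemize}
\item[\rm(a)] For every $\sigma\in\cA[\alpha,\beta]$ and every $b$, every network with limit $(W,b)$ converges uniformly.
\item[\rm(b)] $\varrho(W)<1$.
\end{itemize}
In that case \eqref{est} holds, with $c$ the unique fixed point of $T$ and with $r<1$ independent of $\sigma$ and $b$.
\end{theorem}
\begin{proof}
Assume (b). For any $x,y$ we have $Tx-Ty=DW(x-y)$ with some $D$ as in \eqref{between}. The matrices $I-DW$ are invertible and form a compact set. Hence $\|(I-T)x-(I-T)y\|\ge m\|x-y\|$ for some $m>0$. So $I-T$ is injective and has closed range. Its range is open by invariance of domain, and is therefore all of $\bR^l$. Thus $T$ has a unique fixed point $c$. The map $x\mapsto T(c+x)-c$ is one of the $T_\phi$, so Lemma \ref{rate} applies with any $k$ for which $g_k(W)\le\frac12$.

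Now assume $\varrho(W)\ge1$, and take $\psi$ and $z_m$ from Lemma \ref{back}. We join the functions $\psi_i$ into a single activation function. Choose $M>0$ with $|(Wz_m)_i|\le M$ for all $m$ and $i$, and put $u_i:=2Mi$. The intervals $[u_i-M,u_i+M]$ have disjoint interiors. So there is $\sigma\in\cA[\alpha,\beta]$ such that
$$
\sigma(u_i+t)-\sigma(u_i)=\psi_i(t),\qquad|t|\le M,\quad1\le i\le l.
$$
Let $c:=\sigma(u)$ and $b:=u-Wc$. Then $Tc=c$ and $T^m(c+z_m)=c+z_0\ne c$ for all $m$. By Lemma \ref{const}, (a) fails.
\end{proof}

Up to and including the critical value, Proposition \ref{key} turns (b) into a finite test. In other words, a criterion of Kalman's type is valid in that range.

\begin{corollary}\label{kalman}
Suppose that $[\alpha,\beta]\subset[-L,L]$, that $L\|W\|\le1$, and that \eqref{A} holds with $S:=[\alpha,\beta]\cap\{-L,L\}$. Then $\varrho(W)<1$ if and only if $\rho(JW)<1$ for all $J\in\cJ(S)$.
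\end{corollary}
\begin{proof}
Necessity follows from \eqref{between}. Conversely, let $\Sigma(S,W)=\emptyset$. By Proposition \ref{key}, the core of each $T_\phi$, $\phi\in\Phi$, is $\{0\}$. By Lemma \ref{core}(b), $\|T_\phi^nx\|$ decreases to zero. Dini's theorem gives $g_n(W)\to0$, and so $\varrho(W)<1$.
\end{proof}

Theorem \ref{exact} is strictly stronger than the fixed-width theorem \cite[Theorem 4.3]{XZ}, even for the full class of Lipschitz activation functions and with the best choice of norm.

\begin{example}\label{gap}
Let $[\alpha,\beta]=[-1,1]$, $D:=\operatorname{diag}(1,1,1,1,-1,-1)$, and
$$
u:=(1,0,1,1,1,1)^\top,\qquad v:=(0,1,1,-1,1,-1)^\top,\qquad W:=\tfrac15(vu^\top+Duv^\top).
$$
The pairs $u,v$ and $v,Du$ are orthogonal, and all these vectors have length $\sqrt5$. So $W$ is a Euclidean isometry on the span of $u,v$ and vanishes on its orthogonal complement. In particular, $\|W\|_2=1$.

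Suppose that $JWx=\lambda x$ with a diagonal sign matrix $J$, $|\lambda|=1$ and $x\ne0$. Then $x=\xi u+\eta v$ for some complex $\xi,\eta$, and
$$
x=(\xi,\eta,\xi+\eta,\xi-\eta,\xi+\eta,\xi-\eta),\qquad Wx=(\eta,\xi,\xi+\eta,\eta-\xi,\xi-\eta,-\xi-\eta).
$$
The third and fourth coordinates give $\lambda=\pm1$. The first then gives $\eta=\pm\xi$, and the fifth gives $\xi\eta=0$. This contradicts $x\ne0$.

By Corollary \ref{kalman}, $\varrho(W)<1$. By openness, $\varrho(tW)<1$ for some $t>1$. Thus all networks with limit weight $tW$ converge uniformly, for all $1$-Lipschitz activation functions. On the other hand, $DW^2u=u$. Hence $\|tW\|\ge t>1$ in every monotone norm, and no norm of any kind makes both linear layers $tW$ and $tDW$ nonexpansive.
\end{example}

\section{Undecidability beyond the Critical Value}

Theorem \ref{main} concerns an individual activation function, while Theorem \ref{exact} concerns a class. In this section we show that, for an individual activation function, the critical value can be the exact limit of any effective criterion.

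Let $\sigma(t):=\max(-1,\min(t,1))$ be the hard hyperbolic tangent, so that $L=1$ and $S(\sigma)=\{1\}$. Call a square matrix $W$ \emph{convergent} if every network with limit $(W,0)$ converges uniformly. We rely on the following theorem of Blondel, Bournez, Koiran and Tsitsiklis \cite{BBKT}: no algorithm decides, for a rational square matrix $A$, whether the origin is globally asymptotically stable for $f(x):=\sigma(Ax)$. What we add is the location of the transition.

\begin{theorem}\label{undec}
Let $1\le p\le\infty$. A matrix with $\|W\|_p\le1$ is convergent if and only if $\rho(W)<1$. For each $\epsilon>0$, no algorithm decides which rational matrices with $\|W\|_p\le1+\epsilon$ are convergent.
\end{theorem}
\begin{proof}
All networks take their values in a cube, so they are bounded. With $I_1=[-1,1]$, the proof of Lemma \ref{realize} gives $u=0$ and $b=0$. The first assertion therefore follows from Theorem \ref{main}.

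For any $W$, we claim that $W$ is convergent if and only if $T^n\to0$ uniformly on the whole space. Necessity follows from Lemma \ref{const}, since $T0=0$ and $T$ has bounded range. For sufficiency, \eqref{kstep} gives $\limsup_n\sup_{x\in\DD}\|\cN_n(x)\|\le\sup_y\|T^ky\|$ for every $k$. Similarly, the origin is globally asymptotically stable for $f$ if and only if $f^n\to0$ uniformly. One direction uses compactness of the cube, and the other uses continuity at $0$ of finitely many iterates.

Given $A$, choose a rational $q\in(1,1+\epsilon]$ and $k\ge2$ with $q^{1-k}\sum_{i,j}|A_{ij}|\le1$. On $k$ blocks of variables, define
$$
W(x_1,\dots,x_k):=(q^{1-k}Ax_k,\ qx_1,\dots,\ qx_{k-1}).
$$
Then $\|W\|_p\le q$. Since $\sigma(q\sigma(t))=\sigma(qt)$, the last block of $T^kx$ is $f(x_k)$. Every other block of a late iterate is a continuous function, vanishing at $0$, of the last block fewer than $k$ steps earlier. Hence $T^n\to0$ uniformly if and only if $f^n\to0$ uniformly. An algorithm for $W$ would thus contradict \cite{BBKT}.
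\end{proof}

\section{The Exact Threshold for Convolutional Neural Networks}

This last section treats convolutional networks. Their limit matrices satisfy $\|W\|_e=\|W\|$, so \eqref{H} gains nothing for them, and we use their band structure instead.

Fix $\tau\in\bN$ and masks $w^{(n)}\in\bR^{\tau+1}$ that converge to $w=(w_0,\dots,w_\tau)$. We use the constant padding of \cite{XZ} on $X=\ell_p(\bN)$. Thus $(W_n)_{ij}:=w^{(n)}_{i-j}$ for $0\le i-j\le\tau$, the other entries vanish, and $W_1$ has only $s$ columns. The biases converge in $X$, and $b_n$ is supported in the first $s+n\tau$ coordinates. If $W$ is the Toeplitz matrix of $w$, then $\|W_n-W\|\le\sum_k|w_k^{(n)}-w_k|$ for $n\ge2$. Put
$$
\hat w(z):=\sum_{k=0}^\tau w_kz^k,\qquad m(w):=\max_{|z|=1}|\hat w(z)|.
$$
The hypothesis of \cite[Theorem 7.7]{XZ} is $L\sum_k|w_k|<1$. For $p=2$, the classical bound $\|W\|_2\le m(w)$, which follows from Parseval's identity, improves it at once. We show that $m(w)$ is the correct quantity for every $p$, although $\|W\|_1=\|W\|_\infty=\sum_k|w_k|$.

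\begin{theorem}\label{cnn}
Let $1\le p\le\infty$. If $Lm(w)<1$, then for every $L$-Lipschitz activation function, with $\sigma(0)=0$ when $p<\infty$, the convolutional network converges uniformly and satisfies \eqref{est}. If $Lm(w)\ge1$, there are an $L$-Lipschitz activation function with $\sigma(0)=0$ and biases $b_n\to0$ for which the network with constant mask $w$ is unbounded at the input $0$.
\end{theorem}
\begin{proof}
Suppose that $\omega:=Lm(w)<1$. For $x,y\in X$ we have $T^kx-T^ky=M(x-y)$, where $M=D_kW\cdots D_1W$ and the $D_j$ are diagonal with entries in $[-L,L]$. Hence $\|M\|_2\le\omega^k$. Each row and each column of $M$ has at most $k\tau+1$ nonzero entries. By the Cauchy--Schwarz inequality, its absolute sum is at most $\sqrt{k\tau+1}\,\omega^k$. Schur's test gives
$$
\|M\|_p\le\sqrt{k\tau+1}\;\omega^k.
$$
For large $k$, the map $T^k$ therefore has Lipschitz constant at most $\frac12$. Lemma \ref{rate} applies, with $c$ the fixed point of $T^k$.

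Suppose that $Lm(w)\ge1$. Take $\sigma(t):=t/m(w)$ and $A:=W/m(w)$. Then $m(w)\cN_n(0)=\sum_{j=1}^nA^{n-j}b_j$. This sum is a bounded linear function of $(b_j)$ on the Banach space of null sequences with the prescribed supports. By the uniform boundedness principle, it suffices to show that the norms of these linear maps are unbounded. We may test them on complex sequences, by passing to real and imaginary parts.

Choose $|z|=1$ such that $\lambda:=\hat w(z)/m(w)$ is unimodular. For $N\in\bN$, let $v_i:=z^{-i}$ for $i\le2N\tau$ and $v_i:=0$ otherwise. By induction, $(A^kv)_i=\lambda^kv_i$ for $k\tau<i\le2N\tau$. Put $b_j:=\lambda^jv$ for $2N<j\le3N$ and $b_j:=0$ otherwise. These vectors have the prescribed supports, and $\sup_j\|b_j\|=\|v\|$. For $N\tau<i\le2N\tau$, the $i$th coordinate of $\sum_{j\le3N}A^{3N-j}b_j$ equals $N\lambda^{3N}v_i$. So this vector has norm at least $N\|v\|/2$, which proves the claim.
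\end{proof}

The gain over $L\sum_k|w_k|<1$ is unbounded in the length of the mask. When $\tau+1$ is a power of two, the Rudin--Shapiro signs \cite{Ru} give $\sum_k|w_k|=\tau+1$ and $m(w)\le\sqrt{2(\tau+1)}$. For multiples of this mask, Theorem \ref{cnn} enlarges the admissible amplitude by a factor of at least $\sqrt{(\tau+1)/2}$.

\end{document}
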